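\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[On the number of normalized Nash equilibria]{On the number of normalized Nash equilibria \\ in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study generalized Nash equilibrium problems (GNEP) with strategies in Hilbert spaces and arbitrarily many shared constraints. Suppose that the feasible set is closed, convex and contained in a ball of radius $R$, and that the pseudogradient becomes monotone after adding a positive operator $B$ of finite trace. We perturb the objectives by Gaussian linear terms of root mean square size $\sigma$ and with covariance proportional to $B$. Almost surely, the number of normalized equilibria is then finite and odd, and each of them is stable. Its expectation is at most $\exp(2R \tr B/\sigma)$. This follows from a bound in terms of Gaussian width, which is optimal. No constraint qualification, strong convexity or Fredholm property is assumed. Finiteness of the trace cannot be relaxed: for every nonsummable sequence of eigenvalues, there is a game whose normalized equilibria almost surely form a Cantor set under every nondegenerate Gaussian perturbation. Local uniqueness extends to nonconvex shared constraints under the Mangasarian-Fromovitz condition. The results apply to differential games and elliptic control games with shared state constraints, even without control costs.
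\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players' joint decision must lie in a common feasible set. The Nash equilibria of such a game typically form continua, see \cite{dorsch:2013}. Rosen \cite{rosen:1965} therefore selected the normalized equilibria, at which all players price the shared constraints alike up to fixed weights. He proved their uniqueness when the game is convex and its weighted pseudogradient is strictly monotone. Shikhman \cite{shikhman:2022} asked what remains of uniqueness without these assumptions. For finitely many variables and constraints, he showed that normalized equilibria are generically nondegenerate, and hence locally unique. He also observed that nondegeneracy and Rosen's condition are not reducible to each other. This leaves two questions. First, how many normalized equilibria should one expect if Rosen's condition fails by a given amount? Second, does generic local uniqueness survive if a resource is shared at every time or at every location? Games of the latter kind are a principal application of normalized equilibria, see \cite{hintermueller:2015, kanzow:2019}. A continuum of constraints may be active in them, the multipliers are measures, and the Jacobian of the pseudogradient may be compact. The inverse function argument of \cite{shikhman:2022} is then unavailable.

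We answer both questions by one inequality. Let the pseudogradient become monotone after adding $cQ$, where $Q$ is the covariance operator of a Gaussian linear perturbation $h$ of the objectives. For a bounded closed convex feasible set $X$, our main result states that the set $\mathcal{E}(h)$ of normalized equilibria satisfies
\[
   \E\, |\mathcal{E}(h)| \leq e^{2c\,w(X)}, \quad \mbox{where } w(X)=\E \sup_{x \in X} \la h,x\ra,
\]
see Theorem \ref{thm:main}. Almost surely, $|\mathcal{E}(h)|$ is odd and all equilibria are stable. Neither the dimension nor the number of constraints appears in the bound. For $c \rightarrow 0$ it gives an almost sure form of Rosen's theorem, and for arbitrary $c$ it gives generic local uniqueness. It is optimal for every value of $c\,w(X)$, see Example \ref{ex:sharp}. Nonconvex shared constraints are treated in Theorem \ref{thm:nonconvex} and Corollary \ref{cor:unique}. Being a covariance operator, $Q$ has finite trace. Theorem \ref{thm:trace} shows that this is the exact threshold: beyond it, there are games for which no nondegenerate Gaussian perturbation produces a single locally unique normalized equilibrium. Throughout, genericity means full Gaussian measure. This implies density, but we make no claim of openness.

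Let us relate this to earlier work. In finite dimensions, genericity with respect to linear perturbations is classical, see \cite{spingarn:1979} for nonlinear programming, \cite{drusvyatskiy:2011} for nonsmooth optimization, and \cite{shannon:1994} for Lipschitz equations. For index theory we refer to \cite{simsek:2007}, and for recent stability results on GNEPs to \cite{tang:2026}. Accordingly, in finite dimensions only the quantitative part of our results is claimed to be new. In infinite dimensions, Smale's theorem \cite{smale:1965} requires a smooth Fredholm map, and the determinacy theorem of Shannon and Zame \cite{shannon:2002} rests on a reduction to finitely many Lipschitz equations. The Sard inequality and degree theory on Wiener space, see \cite{ustunel:2000}, are closest in spirit. The Sard inequality there assumes continuous differentiability along Cameron-Martin directions, which inequality constraints destroy. Our substitute is derived from the entropic Kneser-Poulsen theorem of Aishwarya and Li \cite{aishwarya:2024}. We combine it with Minty's parametrization \cite{minty:1962} and with Vitale's bound on the Wills functional \cite{vitale:1996}.

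Section \ref{sec:nne} contains the setting and two classes of games to which it applies. In Section \ref{sec:sard} we prove a Sard-type theorem for monotone operators perturbed by a trace class operator. Section \ref{sec:lu} draws the consequences for normalized equilibria and shows that they are sharp.

All Hilbert spaces are real and separable, and gradients $Df$ are identified with vectors. We write $|S|$ for the cardinality of a set $S$, which may be infinite, and $N_C(x)$ for the normal cone of a convex set $C$ at $x$. Expectation is denoted by $\E$. The entropy of a random vector $Y \in \R^n$ with density $p$ is $\Ent(Y)=-\int p \log p$. If two points are under consideration, $\Delta$ denotes the difference of the corresponding quantities.

\section{Normalized Nash equilibrium}
\label{sec:nne}

Player $\nu \in \mathcal{N}=\{1,\ldots,N\}$ chooses $x^\nu$ in a Hilbert space $H^\nu$, and we put $H=H^1\times \ldots \times H^N$. The feasible set is
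\[
   X=\left\{x \in C \,\left|\, G_j(x) \geq 0,\ j \in \mathcal{J}\right.\right\}.
\]
Here, $C \subset H$ is closed and convex, and it may encode any number of individual or shared convex constraints. The remaining constraints are indexed by a compact metric space $\mathcal{J}$, which may be empty. We assume that $(j,x) \mapsto (G_j(x),DG_j(x))$ is continuous, and that each objective $f^\nu:H \rightarrow \R$ has a continuous partial gradient $D_{x^\nu}f^\nu$. Positive weights $r=(r^\nu, \nu \in \mathcal{N})$ are fixed throughout, and the pseudogradient is
\[
   \mathcal{G}_f(x)=\left(r^\nu D_{x^\nu}f^\nu(x), \nu \in \mathcal{N}\right).
\]
For $h \in H$, the game GNEP$(h)$ consists of the problems
\[
   \min_{x^\nu \in H^\nu} \ f^\nu(x^\nu,x^{-\nu})-\frac{1}{r^\nu}\la h^\nu,x^\nu\ra \quad \mbox{s.t.} \quad (x^\nu,x^{-\nu}) \in X, \qquad \nu \in \mathcal{N}.
\]
A point of $X$ whose components solve all these problems is a Nash equilibrium.

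\begin{definition}[Normalized KKT-point, cf. \cite{rosen:1965, shikhman:2022}]
\label{def:kkt}
A point $x \in X$ is a normalized KKT-point of GNEP$(h)$ if there is a finite nonnegative Borel measure $\Lambda$, concentrated on $\{j \in \mathcal{J} \,|\, G_j(x)=0\}$, such that
\begin{equation}
\label{eq:kkt}
   \la \mathcal{G}_f(x)-h, y-x\ra \geq \int_{\mathcal{J}} \la DG_j(x),y-x\ra \, d\Lambda(j) \quad \mbox{for all } y \in C.
\end{equation}
The set of these points is denoted by $\mathcal{E}(h)$. Nash equilibria belonging to $\mathcal{E}(h)$ are called normalized.
\end{definition}

For $C=H=\R^n$ and finite $\mathcal{J}$, this is Definition 3.1 of \cite{shikhman:2022}, with the individual constraints listed among the $G_j$. For $\mathcal{J}=\emptyset$, it is the usual variational inequality on $X=C$, see \cite{facchinei:2007, kanzow:2019}. Suppose in the latter case that
\begin{itemize}
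   \item[(C1)] $f^\nu$ is convex in $x^\nu$ for every $\nu \in \mathcal{N}$.
\end{itemize}
Testing (\ref{eq:kkt}) with $y=(y^\nu,x^{-\nu})$ then shows that every point of $\mathcal{E}(h)$ is a Nash equilibrium.

The next condition concerns only the constraints $G_j$, and it is void if $\mathcal{J}=\emptyset$.

\begin{definition}[GNEP-MFCQ, cf. \cite{shikhman:2022}]
GNEP-MFCQ holds at $\bar x \in X$ if there is $y \in C$ such that $\la DG_j(\bar x),y-\bar x\ra>0$ whenever $G_j(\bar x)=0$.
\end{definition}

Let $Q$ be a self-adjoint, positive and injective operator on $H$ with finite trace. We denote by $\gamma$ the centered Gaussian measure with covariance $Q$. It charges every nonempty open set, see \cite{bogachev:1998}. For $x \in H$ and nonempty bounded $Y \subset H$ we put
\[
   \|x\|_Q=\|Q^{1/2}x\|, \qquad w(Y)=\int \sup_{x \in Y}\la h,x\ra \, d\gamma(h).
\]
The Gaussian width $w(Y)$ does not change on passing to the closed convex hull. If $Y$ lies in a ball of radius $R$, then $w(Y) \leq R\sqrt{\tr Q}$.

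The following conditions on a subset $Y \subset X$ measure the distance from Rosen's setting by constants $c>0$ and $d \geq 0$. For all $x,y \in Y$ and $j \in \mathcal{J}$:
\begin{itemize}
   \item[(H1)] $\la \mathcal{G}_f(y)-\mathcal{G}_f(x),y-x\ra \geq -c\,\|y-x\|_Q^2$,
   \item[(H2)] $G_j(y) \leq G_j(x)+\la DG_j(x),y-x\ra+\frac{d}{2}\,\|y-x\|_Q^2$.
\end{itemize}
Replacing $Q$ by $\varepsilon^2Q$ changes only the constants, so the perturbation may be taken arbitrarily small.

\begin{remark}[Special cases]
\label{rem:special}
Under Rosen's assumptions, (H1) holds for every $c>0$ and (H2) holds with $d=0$. For the finite-dimensional $C^2$-games of \cite{shikhman:2022}, both conditions hold on every bounded set with $Q=I$.

If $\mathcal{G}_f$ is the sum of a strongly monotone map and a compact linear operator $K$, then (H1) holds for every $Q$ with a suitable $c$. Indeed, for each $\varepsilon>0$ there is $c_\varepsilon$ with $\|Kx\| \leq \varepsilon\|x\|+c_\varepsilon\|x\|_Q$, because unit vectors whose $Q$-norms tend to zero converge weakly to zero. \qed
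\end{remark}

Strong monotonicity plays no role in the next two examples, where $\alpha^\nu=0$ is allowed.

\begin{example}[Differential game]
\label{ex:ode}
Let $H^\nu=L^2([0,1],\R^{m_\nu})$, and let $C$ consist of the controls with values in given compact convex sets. The state, the objectives and the shared state constraints are
\[
   \dot y=a(y)+\sum_{\nu \in \mathcal{N}}B^\nu x^\nu, \quad y(0)=y_0,
\]
\[
   f^\nu(x)=\int_0^1 \ell^\nu(y(t))\,dt+\frac{\alpha^\nu}{2}\|x^\nu\|^2, \qquad G_t(x)=k(y(t)), \quad t \in \mathcal{J}=[0,1].
\]
Here, $a$ and $\ell^\nu$ are $C^2$, $Da$ is bounded, $B^\nu$ are constant matrices, $\alpha^\nu \geq 0$, and $k$ is concave and $C^1$. Let $\gamma$ be the law of $t \mapsto W(1-t)$ for a standard Brownian motion $W$. Then $\|\Delta x\|_Q=\|\xi\|_{L^2}$, where $\xi(t)=\int_0^t \Delta x(s)\,ds$.

We check (H1) and (H2), writing $\lesssim$ for inequalities up to constants that are uniform on $C$. The states are uniformly bounded, and Gronwall's lemma gives $\|\Delta y\|_{L^2} \lesssim \|\xi\|_{L^2}$. We have $D_{x^\nu}f^\nu=(B^\nu)^Tp^\nu+\alpha^\nu x^\nu$, where
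\[
   -\dot p^\nu=Da(y)^Tp^\nu+D\ell^\nu(y), \quad p^\nu(1)=0.
\]
Gronwall's lemma also gives $\|\Delta \dot p^\nu\|_{L^2} \lesssim \|\Delta y\|_{L^2}$. Now (H1) follows from
\[
   \left|\la (B^\nu)^T\Delta p^\nu,\Delta x^\nu\ra\right|=\left|\la \Delta \dot p^\nu,B^\nu\xi^\nu\ra\right| \lesssim \|\Delta x\|_Q^2.
\]
The difference $\rho$ between $\Delta y$ and its linearization satisfies $\rho(0)=0$ and $|\dot\rho| \lesssim |\rho|+|\Delta y|^2$. Hence $\|\rho\|_\infty \lesssim \|\Delta x\|_Q^2$, and (H2) follows from the concavity of $k$. If $a$ is affine, the state constraints are convex and can be included in $C$. \qed
\end{example}

\begin{example}[Elliptic control game, cf. \cite{hintermueller:2015, kanzow:2019}]
\label{ex:pde}
Let $\Omega$ be a bounded domain of dimension $m \leq 3$, let $H^\nu=L^2(\Omega)$, and let $S$ be the inverse of the Dirichlet Laplacian. We put
\[
   y=\sum_{\nu \in \mathcal{N}}Sx^\nu, \qquad f^\nu(x)=J^\nu(y)+\frac{\alpha^\nu}{2}\|x^\nu\|^2,
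\]
where $\alpha^\nu \geq 0$ and $DJ^\nu$ is $L$-Lipschitz on $L^2(\Omega)$. The set $X=C$ may be given, for instance, by pointwise bounds on the controls and on the state. The eigenvalues of $S$ are $O(i^{-2/m})$, so $Q=\operatorname{diag}(S^2,\ldots,S^2)$ has finite trace. Condition (H1) holds with $c=NL\max_\nu r^\nu$, since
\[
   \la \Delta\mathcal{G}_f,\Delta x\ra \geq -L\|\Delta y\|\sum_{\nu}r^\nu\|S\Delta x^\nu\| \geq -L\max_\nu r^\nu\Big(\sum_\nu\|S\Delta x^\nu\|\Big)^2. \qed
\]
\end{example}

\section{A Sard-type theorem}
\label{sec:sard}

In this section, $A$ is a maximal monotone operator on $H$. Its domain lies in a closed convex set $K$ with $\|x\| \leq R$ for all $x \in K$. We study the solutions $x$ of
\begin{equation}
\label{eq:incl}
   h \in A(x)-Qx.
\end{equation}
Let $e_i$ be an orthonormal basis with $Qe_i=q_ie_i$. We write $\Pi_n$ for the orthogonal projection onto $H_n=\operatorname{span}(e_1,\ldots,e_n)$, and $\Pi_n^\perp=I-\Pi_n$. If $H$ has finite dimension, then ``$n \rightarrow \infty$'' means $n=\dim H$.

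The operator $A+Q$ is maximal monotone with bounded domain, and thus surjective, see Chapter II of \cite{brezis:1973}. It is also strictly monotone. Hence, for each $z \in H$ there is exactly one $x(z) \in K$ with $z \in A(x(z))+Qx(z)$. With $v(z)=Q^{1/2}x(z)$, the monotonicity of $A$ reads
\begin{equation}
\label{eq:firm}
   \la z-z',x(z)-x(z')\ra \geq \|v(z)-v(z')\|^2 \quad \mbox{for all } z,z' \in H.
\end{equation}
In particular, $\|\Delta v\|^2 \leq 2R\|\Delta z\|$. So $v$ is uniformly continuous, and its values lie in the compact set $Q^{1/2}K$. Since $x(\cdot)$ is bounded and $Q^{1/2}$ has dense range, $x(\cdot)$ is norm-to-weak continuous. Consequently,
\[
   \Theta(z)=z-2Qx(z), \qquad \psi(z)=2\la z,x(z)\ra-2\|v(z)\|^2
\]
are continuous. The assignment $x \mapsto h+2Qx$ is a bijection from the solution set of (\ref{eq:incl}) onto $\Theta^{-1}(h)$, with inverse $z \mapsto x(z)$. Since $\Theta^{-1}(S) \subset S+2QK$ for every set $S$, the map $\Theta$ is proper. It therefore maps closed sets to closed sets.

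We first bound the measure of images under $\Theta$. In finite dimensions, $\Theta$ is nonexpansive in the norm $\|Q^{-1/2}\cdot\|$, and the area formula would suffice. In infinite dimensions, the finite-dimensional projections of $\Theta$ are nonexpansive only up to an additive error. Volume is not stable under such errors, but entropy after Gaussian smoothing is.

For $\eta=0$, the next lemma is due to Aishwarya and Li \cite{aishwarya:2024}. We use the interpolation in doubled dimension known from \cite{bezdek:2002, aishwarya:2024} and keep track of the error. The derivative formula in the proof is a version of the identity in \cite{guo:2005}.

\begin{lemma}[Entropy comparison]
\label{lem:entropy}
Let $(U,V)$ be a bounded random vector in $\R^n \times \R^n$, any two values of which satisfy $\|\Delta V\|^2 \geq \|\Delta U\|^2-\eta$. If $\xi$ is an independent standard Gaussian vector and $t>0$, then
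\[
   \Ent\big(V+\sqrt{t}\,\xi\big) \geq \Ent\big(U+\sqrt{t}\,\xi\big)-\frac{\eta}{4t}.
\]
\end{lemma}

\proof
Let $\xi'$ be a further independent standard Gaussian vector. For $\tau \in [0,1]$ put
\[
   Z_\tau=\big(\sqrt{1-\tau}\,U,\sqrt{\tau}\,V\big), \qquad Y_\tau=Z_\tau+\sqrt{t}\,(\xi,\xi').
\]
The density of $Y_\tau$ is $p_\tau(y)=\E\,\phi(y-Z_\tau)$, where $\phi$ is the density of $\sqrt{t}\,(\xi,\xi')$. As $Z_\tau$ is bounded, $p_\tau$ and its derivatives have Gaussian decay, and $|\log p_\tau|$ grows at most quadratically. Thus $\Ent(Y_\tau)$ is continuous on $[0,1]$, and on $(0,1)$ we may differentiate under the integral and integrate by parts. We have
\[
   \partial_\tau p_\tau(y)=-\operatorname{div}\E\big[\dot Z_\tau\,\phi(y-Z_\tau)\big], \qquad D\log p_\tau(y)=\frac{\E[Z_\tau|Y_\tau=y]-y}{t}.
\]
Since $Y_\tau-Z_\tau$ is centered and independent of $\dot Z_\tau$, it follows that
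\begin{align*}
   \frac{d}{d\tau}\Ent(Y_\tau)&=-\E\big\la \dot Z_\tau,D\log p_\tau(Y_\tau)\big\ra=\frac{1}{t}\,\E\big\la \dot Z_\tau,Z_\tau-\E[Z_\tau|Y_\tau]\big\ra\\
   &=\frac{1}{2t}\Big(\E\big\|V-\E[V|Y_\tau]\big\|^2-\E\big\|U-\E[U|Y_\tau]\big\|^2\Big).
\end{align*}
Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $Y_\tau$. The last expression equals
\[
   \frac{1}{4t}\,\E\big(\|V-V'\|^2-\|U-U'\|^2\big) \geq -\frac{\eta}{4t}.
\]
It remains to note that $\Ent(Y_1)-\Ent(Y_0)=\Ent(V+\sqrt{t}\,\xi)-\Ent(U+\sqrt{t}\,\xi)$. \qed

\medskip
We also use Vitale's inequality \cite{vitale:1996}. It states that every bounded, separable, centered Gaussian process $(\zeta_s)$ satisfies
\[
   \E\exp\sup_s\Big(\zeta_s-\frac{1}{2}\E\zeta_s^2\Big) \leq \exp\E\sup_s\zeta_s.
\]
For the process $2\la z,x\ra$, $x \in K$, whose variance is $4\|x\|_Q^2$, it yields
\begin{equation}
\label{eq:vitale}
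   \int e^{\psi}\,d\gamma \leq e^{2w(K)}.
\end{equation}

\begin{theorem}[Area inequality]
\label{thm:area}
For every countable union $E$ of closed subsets of $H$,
\begin{equation}
\label{eq:area}
   \gamma(\Theta(E)) \leq \int_E e^{\psi}\,d\gamma.
\end{equation}
The map $\Theta$ sends $\gamma$-null sets to $\gamma$-null sets. The function $h \mapsto |\Theta^{-1}(h)|$ is Borel, and
\[
   \int |\Theta^{-1}(h)|\,d\gamma(h) \leq e^{2w(K)}.
\]
\end{theorem}

\proof
Let first $E$ be compact, and assume that $S=\Theta(E)$ has positive measure. A continuous surjection between compact metric spaces has a Borel section. Hence, there is a random point $z \in E$ such that $\Theta(z)$ has the law $\gamma(\,\cdot \cap S)/\gamma(S)$. In $H_n$ consider the bounded random vectors
\[
   V=Q^{-1/2}\Pi_nz, \qquad U=Q^{-1/2}\Pi_n\Theta(z)=V-2\Pi_nv(z).
\]
For any two points of $E$, inequality (\ref{eq:firm}) gives
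\[
   \|\Delta V\|^2-\|\Delta U\|^2=4\la \Pi_n\Delta z,\Delta x\ra-4\|\Pi_n\Delta v\|^2 \geq -4\la \Pi_n^\perp\Delta z,\Delta x\ra \geq -\eta_n,
\]
where $\eta_n=16R\max_{z' \in E}\|\Pi_n^\perp z'\|$. By compactness, $\eta_n \rightarrow 0$. Moreover,
\[
   m_n:=\frac{1}{2}\,\E\big(\|V\|^2-\|U\|^2\big)=\E\big(2\la \Pi_nz,x(z)\ra-2\|\Pi_nv(z)\|^2\big) \rightarrow \E\,\psi(z).
\]

Fix $t>0$. The relative entropy of a random vector $Y \in H_n$ with respect to the law $\mu$ of $\sqrt{1+t}\,\xi$ is
\[
   \mathcal{D}(Y)=-\Ent(Y)+\frac{\E\|Y\|^2}{2(1+t)}+\frac{n}{2}\log\big(2\pi(1+t)\big).
\]
The law of $U$ is at most $1/\gamma(S)$ times the standard Gaussian measure. So the law of $U+\sqrt{t}\,\xi$ is at most $\mu/\gamma(S)$, and $\mathcal{D}(U+\sqrt{t}\,\xi) \leq -\log\gamma(S)$. Lemma \ref{lem:entropy} now implies
\[
   \mathcal{D}\big(V+\sqrt{t}\,\xi\big) \leq -\log\gamma(S)+\frac{\eta_n}{4t}+\frac{m_n}{1+t}.
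\]
Let $\varphi:H \rightarrow \R$ be bounded and continuous, and let $g$ have the law $\gamma$ and be independent of $z$. We apply the Gibbs inequality $\E\,u(Y) \leq \mathcal{D}(Y)+\log\int e^u\,d\mu$ to $u=\varphi\circ Q^{1/2}$ and $Y=V+\sqrt{t}\,\xi$. This gives
\[
   \E\,\varphi\big(\Pi_n(z+\sqrt{t}\,g)\big) \leq -\log\gamma(S)+\frac{\eta_n}{4t}+\frac{m_n}{1+t}+\log\E\,e^{\varphi(\sqrt{1+t}\,\Pi_ng)}.
\]
Letting first $n \rightarrow \infty$ and then $t \rightarrow 0$, we obtain
\[
   \log\gamma(S) \leq \E\big(\psi(z)-\varphi(z)\big)+\log\int e^{\varphi}\,d\gamma.
\]
Insert here
\[
   \varphi_l=\max\big\{\min\{\psi,\max\nolimits_E\psi\}-l\operatorname{dist}(\cdot,E),\,-l\big\}.
\]
For large $l$ we have $\varphi_l=\psi$ on $E$, and $e^{\varphi_l}$ converges boundedly to $e^\psi\mathbf{1}_E$. This proves (\ref{eq:area}) for compact $E$.

If $E$ is closed, every compact $S \subset \Theta(E)$ is the image of the compact set $E \cap \Theta^{-1}(S)$. So (\ref{eq:area}) follows from the inner regularity of $\gamma$. It then passes to increasing unions of closed sets, and in particular to open sets. By (\ref{eq:vitale}), the measure $e^\psi d\gamma$ is finite, and hence outer regular. This gives the assertion on null sets.

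Finally, cover $H$ by a sequence of open balls of radius $1/l$ and remove from each ball its predecessors. We get a countable partition $\mathcal{P}_l$ into sets to which (\ref{eq:area}) applies. For every $h$,
\[
   |\Theta^{-1}(h)|=\lim_{l \rightarrow \infty}\sum_{E \in \mathcal{P}_l}\mathbf{1}_{\Theta(E)}(h).
\]
Fatou's lemma, (\ref{eq:area}) and (\ref{eq:vitale}) complete the proof. \qed

\medskip
Stability and oddness require local information. The next lemma shows that, as seen from almost every point, all but finitely many components of $v$ form a strict contraction. It takes the place of the Fredholm property. Define the closed and increasing sets
\[
   Z_n=\Big\{z \in H \,\Big|\, \big\|\Pi_n^\perp\big(v(z+Q^{1/2}k)-v(z)\big)\big\| \leq \tfrac{1}{4}\|k\| \mbox{ for all } k \in H\Big\}.
\]

\begin{lemma}[Contraction of the tail]
\label{lem:tail}
We have $\gamma(Z_n) \rightarrow 1$ as $n \rightarrow \infty$.
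\end{lemma}

\proof
Put $\delta_n^2=\sum_{i>n}q_i$. By (\ref{eq:firm}), the function $t \mapsto \la v(z+t\sqrt{q_i}\,e_i),e_i\ra$ is nondecreasing and $1$-Lipschitz. Let $d_i(z) \in [0,1]$ be its upper right derivative at $t=0$, which is a Borel function of $z$. Put $\tau_n=\sum_{i>n}d_i$. Gaussian integration by parts in each coordinate gives
\begin{equation}
\label{eq:tau}
   \int\tau_n\,d\gamma=\int\la \Pi_n^\perp z,x(z)\ra\,d\gamma(z) \leq R\delta_n.
\end{equation}
Let $g$ have the law $\gamma$. For $z \in H$ and $s>0$ set
\[
   \sigma_s=\sqrt{1-e^{-2s}}, \qquad \zeta=\sigma_s\Pi_n^\perp g, \qquad z_s=\Pi_nz+e^{-s}\Pi_n^\perp z+\zeta.
\]
Then $T_su(z)=\E\,u(z_s)$ is the Ornstein-Uhlenbeck semigroup in the coordinates $i>n$. The same integration by parts, now with respect to $g$, shows for every $z$ that
\begin{equation}
\label{eq:ou}
   \sigma_s^2\,T_s\tau_n(z)=\E\la \zeta,x(z_s)\ra=\E\la \zeta,x(z_s)-x(z)\ra.
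\end{equation}
The semigroup is strongly continuous on $L^1(\gamma)$ and contracts the norms of $L^1(\gamma)$ and $L^\infty(\gamma)$. For such semigroups, the Hopf-Dunford-Schwartz maximal inequality states, with an absolute constant $C_0$, that
\begin{equation}
\label{eq:max}
   \gamma\Big\{\sup_{S>0}\frac{1}{S}\int_0^ST_s\tau_n\,ds \geq \lambda\Big\} \leq \frac{C_0}{\lambda}\int\tau_n\,d\gamma \quad \mbox{for all } \lambda>0,
\end{equation}
see Section VIII.7 of \cite{dunford:1958}.

Now let $z \notin Z_n$ satisfy $R\|\Pi_n^\perp z\| \leq \lambda_0:=1/1152$. Choose $k$ violating the inequality in the definition of $Z_n$, and put $z'=z+Q^{1/2}k$ and $u=x(z')-x(z)$. Then
\[
   0<\|k\|<4\|\Pi_n^\perp Q^{1/2}u\| \leq 8R\delta_n.
\]
We apply (\ref{eq:firm}) to the pairs $(z_s,z)$ and $(z_s,z')$. Using $1-e^{-s} \leq s$ and $\|\Delta v\|^2+\la k,\Delta v\ra \geq -\|k\|^2/4$, we get
\begin{align*}
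   \la \zeta,x(z_s)-x(z)\ra &\geq -2Rs\|\Pi_n^\perp z\|,\\
   \la \zeta,x(z_s)-x(z')\ra &\geq -2Rs\|\Pi_n^\perp z\|-\tfrac{1}{4}\|k\|^2.
\end{align*}
Together, these imply
\[
   \la \zeta,x(z_s)-x(z)\ra \geq \max\{0,\la \zeta,u\ra\}-\tfrac{1}{4}\|k\|^2-2\lambda_0s.
\]
The variable $\la \zeta,u\ra$ is centered Gaussian with standard deviation at least $\sigma_s\|k\|/4$. Since $4\sqrt{2\pi}<12$, equation (\ref{eq:ou}) yields
\[
   \sigma_s^2\,T_s\tau_n(z) \geq \tfrac{1}{12}\sigma_s\|k\|-\tfrac{1}{4}\|k\|^2-2\lambda_0s.
\]
Take $S=72\|k\|^2$. For large $n$ we have $S \leq 1/2$, independently of $z$, and so $s \leq \sigma_s^2 \leq 2s$ for $s \leq S$. For $s \in [S/2,S]$ this means $6\|k\| \leq \sigma_s \leq 12\|k\|$. The right-hand side above is then at least $\|k\|^2/8$, whence $T_s\tau_n(z) \geq \lambda_0$. Thus $z$ lies in the set in (\ref{eq:max}) for $\lambda=\lambda_0/2$. By (\ref{eq:tau}), (\ref{eq:max}) and Markov's inequality for $R\|\Pi_n^\perp z\|$,
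\[
   \gamma(H \setminus Z_n) \leq (1+2C_0)R\delta_n/\lambda_0 \rightarrow 0. \qed
\]

For $h \in H$ we define
\[
   \Phi_h(k)=k-2v(h+Q^{1/2}k), \quad \mbox{so that} \quad \Theta(h+Q^{1/2}k)=h+Q^{1/2}\Phi_h(k).
\]
By (\ref{eq:firm}), the map $\Phi_h:H \rightarrow H$ is $1$-Lipschitz. It differs from the identity by a continuous map with relatively compact range, so the Leray-Schauder degree applies, see \cite{deimling:1985}. Its zeros are exactly the points $2Q^{1/2}x$, where $x$ solves (\ref{eq:incl}).

\begin{definition}[Simple point]
A point $z \in H$ is simple if $\Psi_z=\Phi_z-\Phi_z(0)$ has the following properties:
\begin{itemize}
   \item[] S1: there is $L$ such that $\|k\| \leq L\|\Psi_z(k)\|$ for all $k$ near $0$,
   \item[] S2: the Leray-Schauder index of $\Psi_z$ at $0$ is $+1$ or $-1$.
\end{itemize}
\end{definition}

Note that $\Psi_z(k)=\Phi_h(\bar k+k)-\Phi_h(\bar k)$ whenever $z=h+Q^{1/2}\bar k$.

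\begin{theorem}[Genericity of simple points]
\label{thm:sard}
For $\gamma$-almost all $h$, every point of $\Theta^{-1}(h)$ is simple.
\end{theorem}

\proof
We first settle measurability. The set of $z$ for which S1 holds with constant $L$ on the ball of radius $1/L$ is closed. The index is locally constant on this set, because $v$ is uniformly continuous. Hence, the set $W$ of points that are not simple is Borel. The sets $\Theta(W \cap Z_n)$ are thus analytic, and so $\gamma$-measurable.

By Lemma \ref{lem:tail} and Theorem \ref{thm:area}, the image of $H \setminus \bigcup_nZ_n$ is a null set. It remains to show that each $\Theta(W \cap Z_n)$ is a null set. Fix $n$ and $h_0 \in H_n^\perp$. By Fubini's theorem, it suffices to prove the following for Lebesgue almost all $p \in H_n$: every $z \in Z_n$ with $\Theta(z)=h_0+Q^{1/2}p$ is simple.

Put $\Phi=\Phi_{h_0}$. The points in question are $z=h_0+Q^{1/2}\bar k$, where $\Phi(\bar k)=p$ and $\bar k$ lies in the closed set
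\[
   \Sigma=\big\{k \in H \,\big|\, h_0+Q^{1/2}k \in Z_n,\ \Pi_n^\perp\Phi(k)=0\big\}.
\]
We decompose vectors as $k=a+b$ with $a \in H_n$ and $b \in H_n^\perp$. For $k'=a'+b' \in \Sigma$ and arbitrary $k \in H$, the definition of $Z_n$ gives
\begin{equation}
\label{eq:contr}
   \big\|\Pi_n^\perp\Phi(k)-(b-b')\big\| \leq \tfrac{1}{2}\|k-k'\|,
\end{equation}
and therefore
\begin{equation}
\label{eq:graph}
   \|b-b'\| \leq \|a-a'\|+2\|\Pi_n^\perp\Phi(k)\|.
\end{equation}
So $\Sigma$ is the graph of a $1$-Lipschitz map $\beta$ over a closed set $D \subset H_n$. The map $\theta(a)=\Phi(a+\beta(a))$ from $D$ to $H_n$ is Lipschitz, and we extend it to a Lipschitz self-map of $H_n$. We use the theorems of Rademacher and Lebesgue together with the area formula, see \cite{evans:1992}. They show that, for almost all $p$, each $\bar a \in D$ with $\theta(\bar a)=p$ is a density point of $D$ at which $\theta$ has an invertible derivative $M$.

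Fix such $p$ and $\bar a$, and put $\bar b=\beta(\bar a)$ and $\bar k=\bar a+\bar b$. Given $k=a+b$, let $a' \in D$ be nearest to $a$, and put $k'=a'+\beta(a')$. As $\bar a$ is a density point, $\|a-a'\|=o(\|a-\bar a\|)$. By (\ref{eq:graph}),
\[
   \|\Phi(k)-\theta(a')\| \leq \|k-k'\| \leq 2\|a-a'\|+2\|\Pi_n^\perp\Phi(k)\|.
\]
It follows that
\begin{equation}
\label{eq:lin}
   \big\|\Pi_n\Phi(k)-p-M(a-\bar a)\big\| \leq 2\|\Pi_n^\perp\Phi(k)\|+o(\|a-\bar a\|).
\end{equation}
Thus $\|a-\bar a\|=O(\|\Phi(k)-p\|)$ near $\bar k$. Combined with (\ref{eq:graph}) for $k'=\bar k$, this proves S1.

For S2 we use two homotopies of compact perturbations of the identity, with $t \in [0,1]$:
\begin{align*}
   k &\mapsto (1-t)\big(\Pi_n\Phi(k)-p\big)+tM(a-\bar a)+\Pi_n^\perp\Phi(k),\\
   k &\mapsto M(a-\bar a)+(1-t)\Pi_n^\perp\Phi(k)+t(b-\bar b).
\end{align*}
A zero of the first near $\bar k$ has $\Pi_n^\perp\Phi(k)=0$. Then $a=\bar a$ by (\ref{eq:lin}), and $b=\bar b$ by (\ref{eq:graph}). A zero of the second has $a=\bar a$, and then $\|b-\bar b\| \leq \frac{1}{2}\|b-\bar b\|$ by (\ref{eq:contr}). So $\bar k$ is the only zero of either homotopy in a fixed small ball. The index of $\Phi-p$ at $\bar k$ therefore equals that of $k \mapsto M(a-\bar a)+b-\bar b$, which is $\operatorname{sign}\det M$. \qed

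\section{Local uniqueness}
\label{sec:lu}

We return to GNEP$(h)$ and begin with the nonconvex setting.

\begin{theorem}[Number of normalized KKT-points]
\label{thm:nonconvex}
Let (H1) and (H2) hold on a nonempty bounded set $Y \subset X$, and let $m \geq 0$. The number of points in $\mathcal{E}(h) \cap Y$ that admit a multiplier with $\Lambda(\mathcal{J}) \leq m$ is bounded by a Borel function of $h$ whose $\gamma$-integral is at most
\[
   \exp\big(2(c+md)\,w(Y)\big).
\]
\end{theorem}

\proof
Let $\Gamma$ be the set of pairs $(x,h)$ such that $x \in \mathcal{E}(h) \cap Y$ admits such a multiplier. Take $(x,h),(x',h') \in \Gamma$. If $G_j(x)=0$, then (H2) and $G_j(x') \geq 0$ imply $\la DG_j(x),x'-x\ra \geq -\frac{d}{2}\|x'-x\|_Q^2$. Hence, (\ref{eq:kkt}) gives
\[
   \la \mathcal{G}_f(x)-h,x'-x\ra \geq -\frac{md}{2}\|x'-x\|_Q^2.
\]
We add the same inequality with the two pairs exchanged and use (H1). With $c'=c+md$, the result is
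\[
   \la h-h',x-x'\ra \geq -c'\|x-x'\|_Q^2.
\]
This says that $\{(c'x,h+c'Qx) \,|\, (x,h) \in \Gamma\}$ is the graph of a monotone operator. We may assume that it is nonempty. Every such operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain, see Chapter II of \cite{brezis:1973}. Let $A$ be such an extension, and let $K$ be the closed convex hull of $c'Y$. For $(x,h) \in \Gamma$, the point $c'x$ solves (\ref{eq:incl}). Since $w(K)=c'w(Y)$, Theorem \ref{thm:area} gives the assertion. \qed

\begin{corollary}[Generic local uniqueness]
\label{cor:unique}
Let (H1) and (H2) hold on each bounded subset of $X$, with constants depending on the subset. For $\gamma$-almost all $h$, every normalized KKT-point of GNEP$(h)$ at which GNEP-MFCQ holds is isolated in $\mathcal{E}(h)$.
\end{corollary}

\proof
By Theorem \ref{thm:nonconvex}, almost every $h$ has the following property: for each integer $m$, only finitely many $x \in \mathcal{E}(h)$ satisfy $\|x\| \leq m$ and admit a multiplier of mass at most $m$. Fix such an $h$, and let GNEP-MFCQ hold at $\bar x \in \mathcal{E}(h)$ with $y \in C$. By continuity and the compactness of $\mathcal{J}$, there is $\delta>0$ such that $\la DG_j(x),y-x\ra \geq \delta$ whenever $x$ is near $\bar x$ and $G_j(x)=0$. For $x \in \mathcal{E}(h)$ near $\bar x$, inequality (\ref{eq:kkt}) gives
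\[
   \delta\,\Lambda(\mathcal{J}) \leq \la \mathcal{G}_f(x)-h,y-x\ra.
\]
The multipliers are thus locally bounded, and a neighborhood of $\bar x$ contains only finitely many points of $\mathcal{E}(h)$. \qed

\medskip
Corollary \ref{cor:unique} applies to all games considered in \cite{shikhman:2022}, see Remark \ref{rem:special}, and to the nonlinear differential games of Example \ref{ex:ode}. For convex feasible sets we can say more.

\begin{definition}[Stable normalized KKT-point]
A point $\bar x \in \mathcal{E}(h)$ is stable if
\begin{itemize}
   \item[] ST1: there are $\varepsilon,L>0$ such that $\|x-\bar x\|_Q \leq L\|p\|$ for all $p \in H$ and all $x \in \mathcal{E}(h+Q^{1/2}p)$ with $\|x-\bar x\|_Q \leq \varepsilon$,
   \item[] ST2: for every $\varepsilon>0$ and all $h'$ sufficiently close to $h$ in $H$, there is $x \in \mathcal{E}(h')$ with $\|x-\bar x\|_Q \leq \varepsilon$.
\end{itemize}
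\end{definition}

In finite dimensions this is robust isolated calmness. In general, $\|\cdot\|_Q$ induces the weak topology on bounded sets. In Example \ref{ex:pde}, it measures the $L^2$-distance between the players' contributions to the state.

\begin{theorem}[Finiteness, oddness and stability]
\label{thm:main}
Let $\mathcal{J}=\emptyset$, let the closed convex set $X=C$ be nonempty and bounded, and let (H1) hold on $X$. For $\gamma$-almost all $h$, the set $\mathcal{E}(h)$ is finite, its cardinality is odd, and all its points are stable. Moreover,
\begin{equation}
\label{eq:main}
   \int|\mathcal{E}(h)|\,d\gamma(h) \leq e^{2c\,w(X)}, \qquad \gamma\big\{|\mathcal{E}(h)| \neq 1\big\} \leq \frac{e^{2c\,w(X)}-1}{2}.
\end{equation}
Under (C1), $\mathcal{E}(h)$ is the set of normalized Nash equilibria of GNEP$(h)$.
\end{theorem}

\proof
Put $K=cX$ and $A(u)=\mathcal{G}_f(u/c)+Qu+N_K(u)$ for $u \in K$. By (H1), the single-valued part of $A$ is monotone on $K$. The sum of $N_K$ and a continuous monotone map on $K$ is maximal monotone, see \cite{rockafellar:1970}. So Section \ref{sec:sard} applies, and $x \in \mathcal{E}(h)$ if and only if $cx$ solves (\ref{eq:incl}). The first inequality in (\ref{eq:main}) now follows from Theorem \ref{thm:area}.

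By Theorem \ref{thm:sard}, for almost all $h$ the set $\Theta^{-1}(h)$ is finite and consists of simple points. Fix such an $h$. The map $x \mapsto 2cQ^{1/2}x$ is a bijection from $\mathcal{E}(h)$ onto the zero set of $\Phi_h$, and all zeros have index $\pm1$. Since $\Phi_h-I$ is bounded, the degree of $\Phi_h$ on a large ball is one. Thus $|\mathcal{E}(h)|$ is odd. In particular, $|\mathcal{E}(h)| \geq 3$ whenever $|\mathcal{E}(h)| \neq 1$, and the second inequality in (\ref{eq:main}) follows from the first.

Let $\bar x \in \mathcal{E}(h)$ and $\bar k=2cQ^{1/2}\bar x$. If $x \in \mathcal{E}(h+Q^{1/2}p)$, then $k=p+2cQ^{1/2}x$ satisfies $\Phi_h(k)=p$. If $\|p\|$ and $\|x-\bar x\|_Q$ are at most a sufficiently small $\varepsilon$, then S1 gives
\[
   2c\,\|x-\bar x\|_Q \leq \|k-\bar k\|+\|p\| \leq (L+1)\|p\|.
\]
If $\|p\|>\varepsilon$, the estimate in ST1 holds with constant one. This proves ST1.

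By S1 and S2, on each small ball around $\bar k$ the map $\Phi_h$ has nonzero degree and is bounded away from zero on the boundary. As $h' \rightarrow h$, the maps $\Phi_{h'}$ converge uniformly to $\Phi_h$. They therefore eventually have a zero in this ball, which proves ST2. \qed

\begin{remark}[Quantitative form of Rosen's theorem]
Let $X$ lie in a ball of radius $R$, and let $\mathcal{G}_f+B$ be monotone on $X$, where $B$ is self-adjoint, positive, injective and of finite trace. Choose $Q=\sigma^2B/\tr B$, so that $\E\|h\|^2=\sigma^2$. Then $c=\tr B/\sigma^2$ and $w(X) \leq R\sigma$, and (\ref{eq:main}) gives
\[
   \E\,|\mathcal{E}(h)| \leq \exp\left(\frac{2R\tr B}{\sigma}\right).
\]
Global uniqueness thus holds with high probability once $\sigma$ is large compared to $R\tr B$. If $\mathcal{G}_f$ itself is monotone, we may let $c \rightarrow 0$ in (\ref{eq:main}) and recover uniqueness almost surely. \qed
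\end{remark}

Theorem \ref{thm:main} covers Example \ref{ex:ode} with affine dynamics and Example \ref{ex:pde} with bounded controls, provided that they are feasible. No Slater point and no information on the active sets are needed.

We now show that neither the bound nor the assumption on the trace can be improved.

\begin{example}[Optimality of the bound]
\label{ex:sharp}
Let $s>0$, $H^1=H^2=\R^n$, $Q=I$ and $r=(1,1)$. With $\ell=\sqrt{2\pi}\,s/n$, consider
\[
   f^1(x)=f^2(x)=-\la x^1,x^2\ra, \qquad X=\Big\{\tfrac{1}{\sqrt{2}}(y,y) \,\Big|\, y \in [0,\ell]^n\Big\}.
\]
Condition (C1) holds. Since $\mathcal{G}_f(x)=-x$ on $X$, condition (H1) holds with $c=1$. The vector $\xi=(h^1+h^2)/\sqrt{2}$ is standard Gaussian, so $w(X)=n\ell/\sqrt{2\pi}=s$. Inequality (\ref{eq:kkt}) splits into the scalar problems
\[
   (y_i+\xi_i)(t-y_i) \leq 0 \quad \mbox{for all } t \in [0,\ell].
\]
The $i$-th problem has three solutions if $\xi_i \in (-\ell,0)$, and one if $\xi_i \notin [-\ell,0]$. Hence,
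\[
   \E\,|\mathcal{E}(h)|=\left(1+\frac{2}{\sqrt{2\pi}}\int_0^\ell e^{-t^2/2}\,dt\right)^n \rightarrow e^{2s} \quad \mbox{as } n \rightarrow \infty.
\]
So $e^{2s}$ is exactly the supremum of $\E\,|\mathcal{E}(h)|$ over the games in Theorem \ref{thm:main} with $c\,w(X)=s$. It is approached by bilinear two-player games with linear constraints. \qed
\end{example}

A Gaussian measure, not necessarily centered, is called nondegenerate if it has full support. The next construction defeats all these measures at once. In this respect it resembles the nonsmooth norm of Matou\v{s}ek and Matou\v{s}kov\'a \cite{matousek:1999}.

\begin{theorem}[Necessity of finite trace]
\label{thm:trace}
Let $\kappa_i \in (0,1]$ with $\sum_{i \geq 1}\kappa_i=\infty$. Consider two players with strategies $(u,y) \in \R\times\ell^2$ and $z \in \ell^2$, the weights $r=(1,1)$, and the feasible set $X=C=\{(u,y,z) \,|\, y=z\}$. There are objectives satisfying (C1), with Lipschitz pseudogradient and
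\begin{equation}
\label{eq:defect}
   \la \Delta\mathcal{G}_f,\Delta x\ra \geq -\sum_{i \geq 1}\kappa_i\big((\Delta y_i)^2+(\Delta z_i)^2\big) \quad \mbox{on } X,
\end{equation}
such that the following holds. For every nondegenerate Gaussian measure on $H$ and almost all $h$, the normalized Nash equilibria of GNEP$(h)$ form a Cantor set.
\end{theorem}

\proof
Let $\omega_i$ be the continuous function with $\omega_i(0)=0$ and $\omega_i(t+1)=\omega_i(t)+1$ whose slope is $-\kappa_i$ on $[0,\frac{1}{2}]$ and $2+\kappa_i$ on $[\frac{1}{2},1]$. It is $3$-Lipschitz and satisfies $|\omega_i(t)-t| \leq 1$. It takes each real value at least once and only finitely often. The values in
\[
   I_i=\left(-\kappa_i/2,0\right)+\mathbb{Z}
\]
are taken at least twice. Let $a_i \in (0,2^{-i}]$ be numbers to be chosen below, and put
\[
   \varphi_i(t)=\int_0^ta_i\,\omega_i(s/a_i)\,ds, \qquad \varepsilon_i=2^{-i}\sqrt{\kappa_i}, \qquad \rho(u)=\sqrt{1+u^2}.
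\]
The objectives are
\[
   f^1=\frac{u^2}{2}-\sum_i\kappa_iy_iz_i, \qquad f^2=\sum_i\Big(\varphi_i(z_i)+\frac{\kappa_i}{2}z_i^2-\varepsilon_i\rho(u)z_i\Big).
\]
They satisfy (C1), and $\mathcal{G}_f$ is Lipschitz. Put $q^2=\sum_i\kappa_i(\Delta z_i)^2$ with $q \geq 0$. On $X$ we have
\[
   \la \Delta\mathcal{G}_f,\Delta x\ra \geq (\Delta u)^2-q^2-|\Delta u|\,q \geq -2q^2,
\]
which is (\ref{eq:defect}).

For $h \in H$, let $h_0$ be its $u$-component, and let $h_i$ be the sum of its $y_i$- and $z_i$-components. Since $X$ is a subspace, (\ref{eq:kkt}) reads
\[
   u=h_0, \qquad y_i=z_i, \qquad \omega_i(z_i/a_i)=\chi_i(h):=\frac{h_i+\varepsilon_i\rho(h_0)}{a_i}, \quad i \geq 1.
\]
The solutions $z_i$ of the $i$-th equation form a nonempty finite set $F_i$. They lie within distance $a_i$ of $h_i+\varepsilon_i\rho(h_0)$, and the latter sequence belongs to $\ell^2$. Hence, $\mathcal{E}(h)$ is homeomorphic to $\prod_iF_i$. It is a Cantor set whenever $h$ lies outside the Borel set
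\[
   \mathcal{Z}=\{h \in H \,|\, \chi_i(h) \in I_i \mbox{ for only finitely many } i\}.
\]
We shall choose the $a_i$ so that $\mathcal{Z}$ is Lebesgue null on every line whose direction $p$ has $p_0 \neq 0$.

For each $i$ and $\ell>0$ there is $M_i(\ell)$ with the following property. If a $C^2$-function $\chi$ satisfies $\chi'' \geq M_i(\ell)$ on an interval of length at least $\ell$, then $\chi \in I_i$ on at least the fraction $\kappa_i/4$ of that interval. To see this, take a $1$-periodic trigonometric polynomial below $\mathbf{1}_{I_i}$ with mean at least $3\kappa_i/8$. Its nonconstant terms are controlled by van der Corput's lemma, see Chapter VIII of \cite{stein:1993}. This lemma gives $|\int e^{2\pi\sqrt{-1}\,l\chi}| \leq C_1(|l|M)^{-1/2}$ for integers $l \neq 0$ on any interval where $\chi'' \geq M$, with an absolute constant $C_1$. We now choose $a_i \in (0,2^{-i}]$ recursively so that
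\[
   \frac{\varepsilon_i}{i\,a_i} \geq M_i\left(\frac{2^{-i}}{n_i}\right), \quad \mbox{where } n_i=1+\sum_{j<i}\frac{8j}{a_j}.
\]

Fix $h,p \in H$ with $p_0 \neq 0$, and regard $\chi_i(h+tp)$ as a function of $t \in [0,1]$. Since $|\rho'| \leq 1$ and $\rho''>0$, there is $i_0$ such that
\[
   |\chi_i'| \leq \frac{i}{a_i} \quad \mbox{and} \quad \chi_i'' \geq \frac{\varepsilon_i}{i\,a_i} \quad \mbox{for all } i \geq i_0.
\]
For these $i$, the strictly convex function $\chi_i$ meets the boundary of $I_i$ at most $4(i/a_i+1) \leq 8i/a_i$ times. Fix $m \geq i_0$, and let $\mu_i$ be the Lebesgue measure of
\[
   S_i=\{t \in [0,1] \,|\, \chi_j(h+tp) \notin I_j \mbox{ for all } m \leq j \leq i\}.
\]
For $i>m$, the set $S_{i-1}$ is a disjoint union of at most $n_i$ intervals. Those shorter than $2^{-i}/n_i$ have total length at most $2^{-i}$. Each of the others loses at least the fraction $\kappa_i/4$ on passing to $S_i$. Thus
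\[
   \mu_i \leq \mu_{i-1}-\frac{\kappa_i}{4}\left(\mu_{i-1}-2^{-i}\right).
\]
The sequence $\mu_i$ is nonincreasing and $\sum_i\kappa_i=\infty$, so $\mu_i \rightarrow 0$. As $m$ and $h$ were arbitrary, $\mathcal{Z}$ is null on every line with direction $p$.

Finally, let $\gamma'$ be a nondegenerate Gaussian measure. Its Cameron-Martin space is dense, and so it contains some $p$ with $p_0 \neq 0$. By Fubini's theorem, $\gamma'(\mathcal{Z}-tp)=0$ for almost all $t$. Translation by $tp$ preserves $\gamma'$-null sets by the Cameron-Martin theorem, see \cite{bogachev:1998}. Hence, $\gamma'(\mathcal{Z})=0$. \qed

\medskip
The equilibria in this game are uniformly bounded for $\|h\| \leq 1$. After intersecting $X$ with a sufficiently large ball, there are thus still uncountably many of them with positive probability. So the finite trace is needed in Theorem \ref{thm:main} as well as in Corollary \ref{cor:unique}.

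\begin{thebibliography}{99}

\bibitem{aishwarya:2024} G. Aishwarya, D. Li, {\it The Kneser-Poulsen phenomena for entropy}, arXiv:2409.03664 (2024).

\bibitem{bezdek:2002} K. Bezdek, R. Connelly, {\it Pushing disks apart -- the Kneser-Poulsen conjecture in the plane}, Journal f\"ur die reine und angewandte Mathematik {\bf 553} (2002), 221--236.

\bibitem{bogachev:1998} V. I. Bogachev, {\it Gaussian Measures}, American Mathematical Society, Providence, 1998.

\bibitem{brezis:1973} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{deimling:1985} K. Deimling, {\it Nonlinear Functional Analysis}, Springer, Berlin, 1985.

\bibitem{dorsch:2013} D. Dorsch, H. Th. Jongen, V. Shikhman, {\it On structure and computation of generalized Nash equilibria}, SIAM Journal on Optimization {\bf 23} (2013), 452--474.

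\bibitem{drusvyatskiy:2011} D. Drusvyatskiy, A. S. Lewis, {\it Generic nondegeneracy in convex optimization}, Proceedings of the American Mathematical Society {\bf 139} (2011), 2519--2527.

\bibitem{dunford:1958} N. Dunford, J. T. Schwartz, {\it Linear Operators, Part I: General Theory}, Interscience, New York, 1958.

\bibitem{evans:1992} L. C. Evans, R. F. Gariepy, {\it Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{facchinei:2007} F. Facchinei, A. Fischer, V. Piccialli, {\it On generalized Nash games and variational inequalities}, Operations Research Letters {\bf 35} (2007), 159--164.

\bibitem{guo:2005} D. Guo, S. Shamai, S. Verd\'u, {\it Mutual information and minimum mean-square error in Gaussian channels}, IEEE Transactions on Information Theory {\bf 51} (2005), 1261--1282.

\bibitem{hintermueller:2015} M. Hinterm\"uller, T. Surowiec, A. K\"ammler, {\it Generalized Nash equilibrium problems in Banach spaces: theory, Nikaido-Isoda-based path-following methods, and applications}, SIAM Journal on Optimization {\bf 25} (2015), 1826--1856.

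\bibitem{kanzow:2019} C. Kanzow, V. Karl, D. Steck, D. Wachsmuth, {\it The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces}, SIAM Journal on Optimization {\bf 29} (2019), 767--793.

\bibitem{matousek:1999} J. Matou\v{s}ek, E. Matou\v{s}kov\'a, {\it A highly non-smooth norm on Hilbert space}, Israel Journal of Mathematics {\bf 112} (1999), 1--27.

\bibitem{minty:1962} G. J. Minty, {\it Monotone (nonlinear) operators in Hilbert space}, Duke Mathematical Journal {\bf 29} (1962), 341--346.

\bibitem{rockafellar:1970} R. T. Rockafellar, {\it On the maximality of sums of nonlinear monotone operators}, Transactions of the American Mathematical Society {\bf 149} (1970), 75--88.

\bibitem{rosen:1965} J. B. Rosen, {\it Existence and uniqueness of equilibrium points for concave N-person games}, Econometrica {\bf 33} (1965), 520--534.

\bibitem{shannon:1994} C. Shannon, {\it Regular nonsmooth equations}, Journal of Mathematical Economics {\bf 23} (1994), 147--165.

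\bibitem{shannon:2002} C. Shannon, W. R. Zame, {\it Quadratic concavity and determinacy of equilibrium}, Econometrica {\bf 70} (2002), 631--662.

\bibitem{shikhman:2022} V. Shikhman, {\it On local uniqueness of normalized Nash equilibria}, arXiv:2205.13878 (2022).

\bibitem{simsek:2007} A. Simsek, A. Ozdaglar, D. Acemoglu, {\it Generalized Poincar\'e-Hopf theorem for compact nonsmooth regions}, Mathematics of Operations Research {\bf 32} (2007), 193--214.

\bibitem{smale:1965} S. Smale, {\it An infinite dimensional version of Sard's theorem}, American Journal of Mathematics {\bf 87} (1965), 861--866.

\bibitem{spingarn:1979} J. E. Spingarn, R. T. Rockafellar, {\it The generic nature of optimality conditions in nonlinear programming}, Mathematics of Operations Research {\bf 4} (1979), 425--430.

\bibitem{stein:1993} E. M. Stein, {\it Harmonic Analysis}, Princeton University Press, Princeton, 1993.

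\bibitem{tang:2026} L. Tang, L. Zhang, {\it Stability of Lagrangian generalized Nash equilibriums}, arXiv:2605.07173 (2026).

\bibitem{ustunel:2000} A. S. \"Ust\"unel, M. Zakai, {\it Transformation of Measure on Wiener Space}, Springer, Berlin, 2000.

\bibitem{vitale:1996} R. A. Vitale, {\it The Wills functional and Gaussian processes}, Annals of Probability {\bf 24} (1996), 2172--2178.

\end{thebibliography}
\end{document}
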